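# A Trichotomy for Terminal Backup Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the following family of network design problems. Terminals come in $k$ types, and a fixed set $\mathcal A\subseteq\mathbb Z_+^k$, containing $0$ and closed under addition, lists the combinations of terminals that a connected component may contain. Given a graph with nonnegative edge costs, we look for a cheapest edge set all of whose components are allowed. The **Terminal Backup**, **$T$-join**, **Steiner Tree** and **Point-to-Point Connection** Problems are special cases.

We determine the complexity of this problem for every fixed $\mathcal A$. Two explicit conditions decide which of three cases occurs: the problem is solvable in strongly polynomial time, or it is NP-hard and has a polynomial time approximation scheme, or it is NP-hard to approximate within an absolute constant. The approximation scheme applies whenever every $T$-odd component must contain a member of a given family of node sets of bounded size.

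We also consider higher edge-connectivity, for one type of terminal and capacitated edges. Here the requirement of a cut is a function $f$ of the number of terminals in it, with $f(a+b)\le\max\{f(a),f(b)\}$. If $f$ takes a value of at least 2 and vanishes at some positive integer, then the problem is NP-hard, unless it is the capacitated Generalized Terminal Backup Problem with uniform requirement. We do not settle that last problem.

## 1 Introduction

In a **survivable network design problem** we have to buy edges of minimum total cost so that every cut gets a prescribed number of them. Very few such problems are known to be polynomially solvable when the graph has many terminals and also non-terminal nodes. One is the minimum cost **$T$-join Problem** [8]. Another is the **Terminal Backup Problem** of Anshelevich and Karagiozova [2], in which no component may contain exactly one terminal.

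Bernáth, Kobayashi and Matsuoka [4] solved the uncapacitated extension of the latter problem to arbitrary edge-connectivity requirements. Their main tool is a decomposition into paths and trees with three leaves. They also remark how close the definition of the problem is to that of the NP-hard Steiner Tree Problem. This raises the question of where the border lies: which requirements on the terminals of a component lead to a tractable problem? We answer this for requirements that depend on finitely many types of terminals.

A **rule** is a set $\mathcal A\subseteq\mathbb Z_+^k$ with $0\in\mathcal A$ and $\mathcal A+\mathcal A\subseteq\mathcal A$. Its members are **allowed**, and the other vectors are **forbidden**. Closure under addition means that buying a further edge never destroys feasibility. We always assume that each of the $k$ types occurs in some allowed vector, since any other type makes an instance infeasible.

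**Problem 1** (**$\mathcal A$-Forest Problem**). *We are given a graph $G=(V,E)$, costs $c:E\to\mathbb Q_+$, and a set of terminals in $V$, each with a type from $\{1,\dots,k\}$. For $X\subseteq V$ let $\tau(X)\in\mathbb Z_+^k$ count the terminals of each type in $X$. Find a minimum cost $F\subseteq E$ such that $\tau(X)\in\mathcal A$ for every component $X$ of $(V,F)$.*

The rule is fixed and is not part of the input. For $k=1$, the rules $2\mathbb Z_+$ and $\mathbb Z_+-\{1\}$ give $T$-joins and terminal backup. For $k=2$, the rule $\{x: x_1\ge1\text{ or }x=0\}$ gives Steiner trees, and $\{x:x_1=x_2\}$ gives point-to-point connection.

Let $e_i$ be the $i$-th unit vector. Type $i$ is **active** if $e_i\notin\mathcal A$, and **passive** otherwise. A vector is **even** or **odd** according to the sum of its active coordinates. The classification depends on two conditions.

- **(P1)** $e_i+e_j\in\mathcal A$ for all active types $i,j$, including $i=j$.
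- **(P2)** For every active type $i$ and every allowed odd vector $x$, there are a type $j$ with $x_j>0$ and an $n\in\mathbb Z_+$ such that $e_j+ne_i$ is odd and allowed.

Condition (P1) says that any two active terminals can back up each other. Condition (P2) says that an allowed odd set with many terminals of one active type needs at most one terminal of another type. Our main result is the following.

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for every rule $\mathcal A$.*

1. *If (P1) and (P2) hold, then Problem 1 is solvable in strongly polynomial time.*
2. *If (P1) holds and (P2) fails, then Problem 1 is NP-hard and has a polynomial time approximation scheme (PTAS).*
3. *If (P1) fails, then it is NP-hard to approximate Problem 1 within $1+\varepsilon_0$.*

For $k=1$, condition (P2) always holds, so we get a dichotomy.

**Corollary 3.** *For a rule $\mathcal A\subseteq\mathbb Z_+$, Problem 1 is solvable in strongly polynomial time if $2\in\mathcal A$. Otherwise it has no PTAS unless P = NP.*

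For example, for every fixed $d$ we can find a cheapest forest in which each component has an even number of terminals or at least $2d+1$ of them. These problems interpolate between terminal backup and $T$-joins. For an example of the middle case, take one active and two passive types, and require every odd component to contain both passive types.

The main part of the work is the approximation scheme. It applies to a more general problem that has no types.

**Problem 4** (**Parity Forest Problem**). *We are given $G=(V,E)$, costs $c:E\to\mathbb Q_+$, a set $T\subseteq V$, and a family $\mathcal Q$ of nonempty node sets of size at most $q$. Find a minimum cost $F\subseteq E$ such that every component of $(V,F)$ with an odd number of nodes of $T$ contains a member of $\mathcal Q$.*

**Theorem 5.** *For every fixed $q$, Problem 4 has a PTAS.*

Without a bound on $q$, Problem 4 contains the Steiner Tree Problem.

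Finally we turn to higher connectivity. Fix $f:\mathbb Z_+\to\mathbb Z_+$ with $f(0)=0$ and $f(a+b)\le\max\{f(a),f(b)\}$. We assume that $f(g)=0$ for some $g\ge1$, as otherwise no instance with a terminal is feasible.

**Problem 6.** *Given a multigraph $G=(V,E)$, costs $c:E\to\mathbb Q_+$ and $T\subseteq V$, find a minimum cost $F\subseteq E$ such that at least $f(|X\cap T|)$ edges of $F$ leave $X$, for every $X\subseteq V$.*

If $f(1)\le1$, then Corollary 3 applies. Among the other functions only one kind can be tractable, unless P = NP.

**Theorem 7.** *If $f(1)\ge2$ and $f(j)>0$ for some $j\ge2$, then Problem 6 is NP-hard.*

In the remaining case $f(j)=0$ for all $j\ge2$. This is the capacitated Generalized Terminal Backup Problem [4, Problem 32] on graphs, with uniform requirement. We do not determine its complexity. Fukunaga [10] gave a $4/3$-approximation for it; see also [12].

Several individual cases of Theorem 2 were known. Besides the algorithms of [2, 8], there are hardness results for Steiner trees [5], for point-to-point connection [15], and for forests whose components must have at least a given size [3, 13]. Goemans and Williamson [11] gave a 2-approximation for a large class of constrained forest problems. We are not aware of an earlier classification of all rules.

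Our algorithms build on the following work.

- The exact algorithm combines an analogue of the decomposition of [4, Lemma 24] with Pap's algorithm for restricted 2-matchings [16].
- The approximation scheme is a local search that changes few odd components at a time. Exact algorithms of this kind are known for simplex matching and general factors [2, 7, 14, 18]. Our odd components can be arbitrarily large, and we prove a new exchange lemma for them.
- To perform a step of the local search we adapt the recursive dynamic program of Traub, Vygen and Zenklusen [19]. We modify it so that its error is proportional to the size of the change, instead of the cost of the whole solution.

Section 2 collects notation and known results. Section 3 gives the exact algorithm, Section 4 the approximation scheme, and Section 5 the hardness proofs. Section 6 lists some open questions.

## 2 Preliminaries

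### 2.1 Joins and rules

For an edge set $F$ and a node set $X$, let $F[X]$ be the set of edges of $F$ with both ends in $X$. Let $\delta(X)$ be the set of edges leaving $X$, and let $\mathrm{odd}(F)$ be the set of nodes of odd degree in $F$. Symmetric difference is denoted by $\triangle$.

An **$S$-join** is an edge set $J$ with $\mathrm{odd}(J)=S$. A cheapest one can be found in polynomial time [8]. A tree has exactly one $S$-join for each even subset $S$ of its nodes. It consists of the edges having an odd number of nodes of $S$ on either side, and it splits into edge-disjoint paths that pair up $S$.

Suppose that $\mathcal A$ satisfies (P1). Every even vector is a sum of passive unit vectors and active pairs, so it is allowed. Hence an odd vector is allowed if and only if it dominates a minimal allowed odd vector. By Dickson's lemma there are finitely many of these minimal vectors. Let $q\ge1$ be an upper bound on their coordinate sums. We obtain the following.

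**Claim 8.** *Under (P1), Problem 1 is a special case of Problem 4. Here $T$ is the set of active terminals, and $\mathcal Q$ consists of the terminal sets whose vector is a minimal allowed odd vector.*

In both problems, every superset of a feasible edge set is feasible. So feasibility of an instance is tested on $E$, and the algorithms below assume it.

### 2.2 Known results

A **perfect 2-matching** gives the edges values in $\{0,1,2\}$ that sum to 2 at each node. Its edges of value 1 form node-disjoint cycles.

**Theorem 9** (Pap [16]). *For every fixed $\ell$, a minimum weight perfect 2-matching in which all odd cycles have length less than $\ell$ can be found in strongly polynomial time.*

**Theorem 10** (Agrawal, Klein and Ravi [1], Goemans and Williamson [11]). *Suppose that we are given a graph with costs $c\ge0$ and some pairs of nodes, each pair lying in one component. In polynomial time we can find an edge set $K$ connecting every pair, a laminar family $\mathcal L$ of sets each separating some pair, and weights $y:\mathcal L\to\mathbb Q_{>0}$ such that*
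$$c(K)\le 2y(\mathcal L),\qquad \sum_{L:\,e\in\delta(L)}y_L\le c(e)\quad\text{for every edge }e.$$

**Theorem 11** (Petrank [17]). *For some $\eta_0>0$ the following is NP-hard. Given a 3-dimensional matching instance with three classes of size $n$, distinguish whether it has $n$ disjoint triples or fewer than $(1-\eta_0)n$.*

We also use that the Steiner Tree Problem is NP-hard to approximate within some constant greater than 1 [5].

## 3 Solution of the polynomial case

In this section $\mathcal A$ satisfies (P1) and (P2).

### 3.1 Decomposition into paths and small trees

For every active type $i$ and every type $j$, take the least $n$ for which $e_j+ne_i$ is odd and allowed, if there is one. Let $N$ be an upper bound on these numbers, and let $b=k(N+2)$.

An odd set $S$ of active terminals is **served** by a tree if the tree contains $S$ and at most $q$ passive terminals which together with $S$ form an allowed set.

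**Lemma 12.** *Let $W$ be an allowed set of terminals in a tree $C$. Then the active terminals of $W$ can be partitioned into pairs and at most one odd set $S$, with $|S|\le b$, in the following way. The tree $C$ contains a path for each pair and a subtree serving $S$, and all of these are edge-disjoint.*

*Proof.* If $W$ is even, split the join of its active terminals into paths. For odd $W$ we use induction on the number of active terminals. If there are at most $b$, let $S$ consist of all of them. Then $C$ serves $S$, using the passive members of a minimal allowed odd subset of $W$.

Otherwise some active type $i$ occurs at least $N+3$ times in $W$. By (P2) there is a terminal $v\in W$ such that every odd set containing $v$ and $N$ further terminals of type $i$ is allowed.

Root $C$ at $v$, and take a lowest node $u$ whose subtree contains at least two active terminals of $W-v$. Pair two of these, and delete the edges of the path between them. The subtree of each child of $u$ has at most one active terminal of $W$. Therefore $v$ and all other active terminals of $W$ remain in one subtree. They form an odd set containing $v$ and at least $N$ further terminals of type $i$. This set is allowed, and we apply induction to it. $\square$

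Let $T$ be the set of active terminals. Give a pair $\{u,v\}\subseteq T$ the price $d(u,v)$, the distance of $u$ and $v$ with respect to $c$. Give an odd set $S\subseteq T$ with $|S|\le b$ the price $\gamma(S)$, the minimum cost of a tree serving it. Pairs and sets with infinite price are discarded. All prices can be computed in strongly polynomial time, by trying the sets of at most $q$ passive terminals and using the algorithm of Dreyfus and Wagner [6].

**Claim 13.** *The optimum of Problem 1 equals the minimum price of a partition of $T$ into pairs and odd sets of size at most $b$.*

*Proof.* Lemma 12, applied to the components of an optimal forest, gives a partition whose price is at most the optimum. Conversely, take the union of the paths and trees that define the prices in a partition. Each odd component of the union contains an odd class together with its tree. So it contains an allowed odd set, and it is allowed. $\square$

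### 3.2 Reduction to restricted 2-matchings

*Proof of Theorem 2(1).* Let $\ell=b+3$. We build a weighted graph $H$ containing $T$. Below, a **long path** has at least $\ell$ edges and new inner nodes. Unspecified weights are 0.

- For each pair $\{u,v\}$, join $u$ and $v$ by a long path of odd length whose first edge has weight $d(u,v)$.
- For each odd set $S$ with $|S|\ge3$, double the edges of its optimal tree and take an Euler tour. Marking one visit to each member of $S$ cuts the tour into $|S|$ segments. Form a cycle $C_S$ on new copies of the members of $S$, in the order of these visits. The weight of an edge is the cost of its segment.
- For $|S|=1$, let $C_S$ be a triangle on a new copy of the terminal and two further new nodes. The two edges at the copy have weight $\gamma(S)$.
- Join every copy to its terminal by a long path of even length.

Each $C_S$ has weight $2\gamma(S)$, and these are the only cycles of $H$ shorter than $\ell$.

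Given a partition, put 1 on the cycle $C_S$ of each odd class $S$. Put the values $2,0,2,\dots$ on the long paths belonging to the classes, starting from $T$. Put $0,2,0,\dots$ on the other long paths. In each unused triangle with $|S|=1$, put 2 on the edge opposite to the copy. This is a perfect 2-matching of the kind in Theorem 9, and its weight is twice the price.

Conversely, take such a 2-matching. An even cycle of 1's can be replaced by alternating values 0 and 2 without increasing the weight. After this, the value 1 occurs only on whole cycles $C_S$, and each terminal is incident with exactly one edge of value 2. Along a long path the values 0 and 2 alternate. In particular, a copy is covered inside its cycle if and only if the edge of value 2 at its terminal starts the path to that copy.

We thus obtain a partition of $T$. Its odd classes come from the cycles of value 1. Its pairs come from the long paths of odd length that start with value 2, and from the edges of value 2 between two copies. An edge between copies of $u$ and $v$ has weight at least $d(u,v)$. So the price is at most half the weight. Theorem 9 and Claim 13 complete the proof. $\square$

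## 4 Solution of the Parity Forest Problem within $1+\varepsilon$

### 4.1 Joins with few connectivity demands

In this subsection we are given a graph $G$, costs $c\ge0$, and an arbitrary **reference set** $F_0\subseteq E$.

A **task** is a triple $(U,S,\mathcal D)$, where $S\subseteq U\subseteq V$ and $\mathcal D$ is a set of pairs of nodes of $U$. The nodes occurring in these pairs are the **demand nodes**. A **solution** is a pair $J,K\subseteq E[U]$ such that $J$ is an $S$-join and $K$ connects every pair of $\mathcal D$. Its cost is $c(J\cup K)$, and its **deviation** is
$$\mathrm{dev}(J,K)=c\big((J\triangle F_0[U])\cup K\big).$$
Whether a task has a solution can be read off from the components of $G[U]$.

**Lemma 14.** *For fixed $0<\varepsilon<1$ and $m$ there is a polynomial algorithm with the following property. Given a solvable task with at most $m$ demand nodes, it returns a solution whose cost is at most*
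$$c(J^*\cup K^*)+\varepsilon\cdot\mathrm{dev}(J^*,K^*)$$
*for every solution $(J^*,K^*)$.*

*Proof.* We follow the boosting scheme of [19]. Call $\beta$ **attainable** if for every fixed $m$ there is such an algorithm with $\beta$ in place of $\varepsilon$. A cheapest $S$-join, together with the set $K$ of Theorem 10, costs at most $c(J^*)+2c(K^*)$. So 2 is attainable. We show that if $\beta$ is attainable, then so is $\max\{\varepsilon,(1-\varepsilon/4)\beta\}$. A constant number of repetitions proves the lemma.

We work in $G[U]$, compute two candidates, and return the cheaper one.

**First candidate.** Let $J_1$ be a cheapest $S$-join. Apply Theorem 10 after lowering the costs on $J_1$ to zero, and obtain $K_1$, $\mathcal L$ and $y$. The solution $(J_1,K_1)$ costs at most $c(J^*)+2y(\mathcal L)$.

**Second candidate.** Let $h=\lceil4/\varepsilon\rceil$. A **state** of a set $L\in\mathcal L\cup\{U\}$ consists of

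- sets $J_L,K_L\subseteq\delta(L)$ with $|(J_L\triangle(F_0\cap\delta(L)))\cup K_L|\le h$, and
- a set $\mathcal D_L$ of pairs of **marked** nodes of $L$, where a node is marked if it is a demand node or an end of an edge of $K_L$.

The task of this state is $(L,(S\triangle\mathrm{odd}(J_L))\cap L,\mathcal D_L)$. There are polynomially many states. We process them in increasing order of $|L|$, trying all choices in the following steps.

**Step 1** Choose disjoint proper subsets $L_1,\dots,L_j\in\mathcal L$ of $L$, where $j\ge0$, and a state of each. Every $L_i$ contains a demand node, so $j\le m$. Let $L_0=L-\bigcup_{i\ge1} L_i$. Let $J^\times$ and $K^\times$ consist of the edges of $\bigcup J_{L_i}$ and of $\bigcup K_{L_i}$, respectively, that have both ends in $L$.

**Step 2** Mark the nodes of $L_0$ that are demand nodes or ends of edges of $K_L\cup K^\times$. There are at most $m+(m+1)h$ of them. Choose a set $\mathcal D_0$ of pairs of marked nodes, and run the algorithm for $\beta$ on the task
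$$(L_0,\ (S\triangle\mathrm{odd}(J_L\cup J^\times))\cap L_0,\ \mathcal D_0).$$

**Step 3** Form the union of its output, of $(J^\times,K^\times)$, and of the solutions stored for the states of $L_1,\dots,L_j$. Skip the choice if one of these does not exist.

We store the cheapest union that solves the task of the state, if there is one. The second candidate is the solution stored for the state $(\emptyset,\emptyset,\mathcal D)$ of $U$. The running time is polynomial.

**Analysis.** Fix $(J^*,K^*)$ and let $D=(J^*\triangle F_0[U])\cup K^*$. If $y(\mathcal L)\le\varepsilon c(D)/2$, the first candidate is good enough. So assume the opposite.

Call $L\in\mathcal L\cup\{U\}$ **light** if $|\delta(L)\cap D|\le h$. Since $\sum_L y_L|\delta(L)\cap D|\le c(D)$, the sets that are not light have total weight at most $\varepsilon c(D)/4$. Hence the light members of $\mathcal L$ have total weight at least $\varepsilon c(D)/4$. Each of them is left by an edge of $K^*\subseteq D$. Let $D'$ be the set of edges of $D$ that leave no light set. By the packing inequality of Theorem 10,
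$$c(D')\le(1-\varepsilon/4)\,c(D).$$

To a light set $L\ne U$ assign the following state: $J_L=J^*\cap\delta(L)$, $K_L=K^*\cap\delta(L)$, and $\mathcal D_L$ is the set of all marked pairs connected by $K^*[L]$. To $U$ assign $(\emptyset,\emptyset,\mathcal D)$. We claim that a solution is stored for each of these states, and that its cost is at most
$$c((J^*\cup K^*)[L])+\beta\, c(D'[L]).\tag{1}$$

We use induction on $|L|$. In Step 1 choose the maximal light proper subsets of $L$ with their assigned states. In Step 2 choose all marked pairs connected by $K^*[L_0]$. Then $(J^*[L_0],K^*[L_0])$ solves the task of Step 2, and its deviation is $c(D'[L_0])$. So the union in Step 3 exists and costs at most (1).

This union has the right parities by construction. To check the connections, take a path of $K^*[L]$ between two marked nodes of $L$. The edges of $K^\times$ cut it into subpaths, each of which lies in one of $L_0,\dots,L_j$ and has ends marked there. The ends of each subpath are connected in the union, so the ends of the path are too. This proves (1), and the case $L=U$ finishes the proof. $\square$

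### 4.2 The exchange lemma

Consider an instance of Problem 4, and call the nodes of $T$ terminals. Fix a node $\rho(Q)$ in each $Q\in\mathcal Q$.

Let $F$ be an inclusionwise minimal feasible set. It is a forest. Its components with an odd number of terminals are called **odd trees**. For each odd tree $C$, fix a member $Q(C)\in\mathcal Q$ contained in it, and call $\rho(C)=\rho(Q(C))$ its **root**. Minimality has two consequences.

- **(M1)** Each of the other components equals the join of its terminals. We split it into edge-disjoint paths pairing these terminals.
- **(M2)** If one side of an edge of an odd tree $C$ has an even number of terminals, then that side meets $Q(C)$.

Now let $F$ and $F^*$ be two minimal feasible sets. The odd trees and paths of $F$ are the **old trees**, and those of $F^*$ are the **new trees**. For an odd tree $C$ let $T(C)$ be its set of terminals. For a path let $T(C)$ be its two ends. Every terminal belongs to $T(C)$ for exactly one old and one new tree.

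A **swap** is a set $P\subseteq T$ that contains both ends or neither end of every old or new path. We think of the terminals in $P$ as moving from their old trees to their new trees. So we put
$$Y_P(C)=\begin{cases}T(C)\cap P&\text{if $C$ is new,}\\ T(C)-P&\text{if $C$ is old.}\end{cases}$$
The swap **affects** an odd tree $C$ if $|T(C)\cap P|$ is odd. We define two edge sets.

- $\mathrm{Add}(P)\subseteq F^*$ consists of the affected new trees, and of the $Y_P(C)$-join of every other new tree $C$.
- $\mathrm{Del}(P)\subseteq F$ consists of the edges outside the $Y_P(C)$-join, in every old path $C$ and every affected old tree $C$.

**Lemma 15.** *Let $M\ge1$ be an integer and $\lambda=2(c(F)+c(F^*))/M$. There is a random family of disjoint nonempty swaps $P_1,\dots,P_s$, each affecting at most $(2q+2)M+2$ odd trees, such that*
$$\mathbb E\sum_j c(\mathrm{Add}(P_j))\le\frac{c(F^*)}2+\lambda,\qquad \mathbb E\sum_j c(\mathrm{Del}(P_j))\ge\frac{c(F)}2-\lambda .$$

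*Proof.* We first construct one large random swap, and then cut it into small ones.

**The auxiliary graph.** Take node-disjoint copies of all old and new trees. Represent each terminal by a further node, joined by edges of cost 0 to its copies in its old tree and its new tree. We regard these two edges as parts of the respective trees. Call the resulting graph $\Gamma$. In $\Gamma$ the terminals have degree 2, the roots are distinct non-terminal nodes, and each edge lies in exactly one tree. Property (M2) remains true.

A node set is **large** if it contains more than $M$ roots. In every large component of $\Gamma$ we **select** a cheapest odd tree, and call its root the top of the component. A **branch** of this component is the side of a bridge that does not contain the top. The branches form a laminar family. For every minimal large branch we also select a cheapest odd tree among those with root in it.

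In each of the two rounds we choose from disjoint groups of more than $M$ trees. So the selected trees cost at most $\lambda$ in total. Let $R$ be the set of their roots.

The **packets** are the components of $\Gamma$ that are not large, and the maximal branches disjoint from $R$. They are pairwise disjoint, none is large, and at most one edge leaves each. The nodes in no packet induce the **core**. An edge leaving a packet ends in the core, and every component of the core contains a top. Moreover:

$(*)$ Every edge of the core lies on a cycle of the core, or on a path of the core between two nodes of $R$.

Indeed, a cycle of $\Gamma$ cannot enter a packet from the core. If a core edge is a bridge of $\Gamma$, then its branch meets $R$ and its other side contains the top.

A tree is **inner** if it lies within a packet, and **outer** otherwise. Selected trees are outer. Each packet meets at most one outer tree, namely the one containing the edge that leaves it.

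**One large swap.** We construct $P\subseteq T$ and a set $Z$ of edges of outer trees. For each packet $X$, toss a fair coin to decide whether all or none of its terminals go into $P$.

Suppose that the outer tree $C$ meets $X$. Every edge of $C$ with an end in $X$ has a side, in $C$, that is contained in $X$. Put the edge into $Z$ if that side has an odd number of nodes of $Y_P(C)$. For one outcome of the coin we have $Y_P(C)\cap X=\emptyset$. So each such edge is in $Z$ with probability at most $1/2$.

Next add core edges to $Z$ so that every core terminal gets odd degree, and every other core node outside $R$ gets even degree. This is possible because every component of the core meets $R$. Choose uniformly among all ways to do so. Taking the symmetric difference with a cycle or path from $(*)$ preserves the conditions. Hence every core edge is in $Z$ with probability exactly $1/2$.

A core terminal now has exactly one edge in $Z$. Put it into $P$ if this edge belongs to its new tree. Then for every outer tree $C$,
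$$\mathrm{odd}(Z\cap C)=Y_P(C),\quad\text{or $C$ is selected and }\ \mathrm{odd}(Z\cap C)=Y_P(C)\cup\{\rho(C)\}.\tag{2}$$
In particular, $P$ is a swap.

**Cutting it into small swaps.** For every outer new tree $C$, split $Z\cap C$ into edge-disjoint paths pairing its odd nodes. **Tie** two terminals if they are the ends of one of these paths. Also tie the ends of each outer old path whose ends are in $P$.

An **element** is either a core terminal in $P$, or the nonempty terminal set of a packet that was put into $P$. We ignore ties within an element. An element is **open at** an outer odd tree $C$ in two cases:

- $C$ is old, and the element contains a terminal of $C$;
- $C$ is new, and the element contains the terminal paired with $\rho(C)$.

For a core terminal, each of its two trees provides exactly one tie or one opening. A packet has at most one tie or opening altogether, since it meets at most one outer tree and at most one edge leaves it.

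The ties group the elements into paths and cycles, which we call **strands**. The terminal set of a strand is a swap. A strand contains at most two packets and at most two openings. An open packet is a strand by itself.

A strand is a **loop at** an outer old odd tree $C$ if it contains a positive even number of terminals of $C$. There are two kinds of loops: a path of core terminals with both ends open at $C$, and a single packet. In either case the loop is open at no other tree. By (M2), a packet that is a loop at $C$ meets $Q(C)$. Therefore at most $q$ loops at $C$ are packets.

For each outer old odd tree $C$ that is affected by some strand, merge all loops at $C$ into one strand that affects $C$. Let $P_1,\dots,P_s$ be the resulting partition of $P$. Each $P_j$ contains at most $2q+2$ packets, so it affects at most $(2q+2)M$ inner trees. A strand affects an outer tree only if it is open at it, and loops affect no outer tree. Hence $P_j$ affects at most two outer trees.

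**The added edges.** With probability $1/2$ an inner new tree lies in exactly one of the sets $\mathrm{Add}(P_j)$. Otherwise it is disjoint from all of them.

Let $C$ be an outer new tree. It is affected by at most one $P_j$, and only if it is selected. For every other $j$, its $Y_{P_j}(C)$-join is the union of those paths of $Z\cap C$ whose ends are in $P_j$. So $C$ contributes at most $c(Z\cap C)$, plus $c(C)$ if it is selected. Taking expectations gives the first inequality.

**The deleted edges.** An inner old tree is deleted entirely with probability $1/2$. It remains to show that, in an outer old tree $C$ that is not selected, every edge outside $Z$ lies in some $\mathrm{Del}(P_j)$. For a path this follows directly from (2).

Let $C$ be an odd tree. By (2), $|P\cap T(C)|$ is odd. So some strand affects $C$, and after the merging each $P_j\cap T(C)$ is empty or odd. An edge $e$ splits $T(C)$ into two parts; let $S_e$ be the odd one. For a swap $P'$ affecting $C$, the edge $e$ is outside the $Y_{P'}(C)$-join if and only if $|P'\cap S_e|$ is odd.

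If $e\notin Z$, then $|P\cap S_e|$ is odd. Hence $|P_j\cap S_e|$ is odd for some $j$. This $P_j$ affects $C$, and $e\in\mathrm{Del}(P_j)$. The second inequality follows. $\square$

### 4.3 The algorithm

Let $0<\varepsilon<1/6$, $n=|V|$, $M=\lceil8/\varepsilon\rceil$ and $p=(2q+2)M+2$.

**Approximation algorithm for Problem 4**

**Step 1** Find the least $\theta\ge0$ such that the edges of cost at most $\theta$ form a feasible set. Let $F$ be a minimal feasible subset of them.

**Step 2** For every choice of at most $p$ odd trees of $F$, called **released**, and every $\mathcal Q'\subseteq\mathcal Q$ with $|\mathcal Q'|\le p$, do the following.

- **Step 2-1** Let $E_0$ be the edge set of the odd trees that are not released. Let $c'$ be 0 on $E_0$ and equal to $c$ elsewhere.
- **Step 2-2** Let $S$ be the sum modulo 2 of $T$, the roots of the unreleased odd trees, and the nodes $\rho(Q)$ for $Q\in\mathcal Q'$. Let $\mathcal D$ consist of the pairs contained in a member of $\mathcal Q'$.
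- **Step 2-3** If the task $(V,S,\mathcal D)$ is solvable, apply Lemma 14 to it with costs $c'$ and reference set $F$. If $(J,K)$ is the output, record the candidate $E_0\cup J\cup K$.

**Step 3** If some candidate costs less than $(1-\varepsilon/n)c(F)$, replace $F$ by a minimal feasible subset of it and return to Step 2. Otherwise output $F$.

Every candidate is feasible. Indeed, each of its components has an even number of nodes of $S$. So a component with an odd number of terminals contains one of the roots used in Step 2-2, and therefore the corresponding member of $\mathcal Q$.

Let $F^*$ be an inclusionwise minimal optimal solution.

**Claim 16.** *If a swap $P$ affects at most $p$ odd trees, then Step 2 records a candidate of cost at most*
$$c(F)+(1+\varepsilon)c(\mathrm{Add}(P))-(1-\varepsilon)c(\mathrm{Del}(P)).$$

*Proof.* Release the affected old trees, and let $\mathcal Q'$ consist of the sets $Q(C)$ of the affected new trees. Let $K^*$ be the union of the affected new trees.

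In every old or new tree $C$, take the $Y_P(C)$-join if $|Y_P(C)|$ is even, and the $(Y_P(C)\triangle\{\rho(C)\})$-join otherwise. Let $J^*\subseteq E$ be the sum modulo 2 of these joins. Each terminal lies in exactly one set $Y_P(C)$. The odd case occurs exactly for the unreleased old odd trees and the affected new trees. Thus $(J^*,K^*)$ solves the task. By the definitions,
$$J^*\cup K^*\subseteq(F-\mathrm{Del}(P))\cup\mathrm{Add}(P),\qquad (J^*\triangle F)\cup K^*\subseteq\mathrm{Add}(P)\cup\mathrm{Del}(P)\cup E_0 .$$
The candidate costs $c(E_0)+c'(J\cup K)$, and $E_0\subseteq F-\mathrm{Del}(P)$. The claim now follows from Lemma 14. $\square$

*Proof of Theorem 5.* The initial forest costs at most $n\theta\le n\,c(F^*)$. So there are $O(\varepsilon^{-1}n\log n)$ iterations. Each takes polynomial time, since the tasks have at most $pq$ demand nodes.

Suppose that $c(F^*)<(1-6\varepsilon)c(F)$. In Lemma 15 we have $\lambda\le\varepsilon c(F)/2$, and hence
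$$\mathbb E\sum_j\Big((1-\varepsilon)c(\mathrm{Del}(P_j))-(1+\varepsilon)c(\mathrm{Add}(P_j))\Big)\ \ge\ \frac{c(F)-c(F^*)}2-2\varepsilon c(F)\ >\ \varepsilon c(F).$$
The sum has at most $n$ terms. So in some outcome one term exceeds $\varepsilon c(F)/n$, and by Claim 16 the algorithm does not stop at $F$. Therefore its output costs at most $c(F^*)/(1-6\varepsilon)$. $\square$

By Claim 8, this gives the approximation scheme in Theorem 2(2).

## 5 Hardness results

To **place** a vector $x$ at a node $v$, we add new terminals with type vector $x$ and join them to $v$ by edges of cost 0. In Problem 1 we may assume that every solution contains these edges.

### 5.1 Rules violating (P1)

*Proof of Theorem 2(3).* Consider the sequences $u_1,\dots,u_m$ of forbidden vectors with $m\ge2$ in which $u_1+u_2$ is also forbidden. Such sequences exist because (P1) fails.

**Case 1.** None of these sequences has an allowed sum. Take one and let $w=u_1+u_2$. Then all positive multiples of $w$ are forbidden. Since every type occurs in an allowed vector, there is a $z\in\mathbb Z_+^k$ with $w+z\in\mathcal A$.

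Given a Steiner Tree instance with terminals $t_0,\dots,t_n$, place $nz$ at $t_0$ and $w$ at each other $t_i$. An edge set is feasible if and only if it connects all the nodes $t_i$. So the hardness result of [5] applies.

**Case 2.** Some sequence has an allowed sum. Take a shortest one; then $m\ge3$. If $m>3$, then $u_1+u_2+u_3$ is forbidden, and merging $u_1$ and $u_2$ gives a shorter sequence. Thus $m=3$.

Take an instance from Theorem 11 with classes $U_1,U_2,U_3$. Place $u_i$ at each element of $U_i$. For each triple add a node, and join it to its three elements by edges of cost 1. Then $n$ disjoint triples give a solution of cost $3n$.

Conversely, let a solution have cost at most $(3+\eta)n$, and consider its edges of cost 1. Every element has at least one of them. So at most $2\eta n$ edges end at elements that have two or more. Call a triple **clean** if it is incident with none of these edges. The component of a clean triple contains no other triple.

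At least $(1-2\eta)n$ clean triples are joined to their element of $U_1$, and the same holds for $U_2$. All of them are also joined to their element of $U_3$, because $u_1$, $u_2$ and $u_1+u_2$ are forbidden. At most $n$ clean triples are joined to $U_3$. Hence at least $(1-4\eta)n$ clean triples are joined to all three of their elements, and these triples are disjoint. Take $\eta=\eta_0/4$.

In neither case does the resulting constant depend on $\mathcal A$. $\square$

### 5.2 Rules violating (P2)

**Lemma 17.** *Given a graph, an even node set $T_0$ and nodes $s,t\notin T_0$, it is NP-hard to find a smallest edge set containing both a $T_0$-join and an $s$–$t$ path.*

*Proof.* Take a 3-SAT formula with $m$ clauses in which every variable occurs. For each variable form an even cycle, and associate its two perfect matchings with the two literals. Let $T_0$ be the set of nodes of these cycles.

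For each occurrence of a literal choose an edge of its matching. Make the cycles long enough, and space the chosen edges, so that deleting the chosen edges leaves paths with at least $4m+2$ edges each. Add nodes $s=p_0,p_1,\dots,p_m=t$. If $uv$ is chosen for an occurrence in clause $j$, add the **connectors** $p_{j-1}u$ and $vp_j$.

A satisfying assignment gives a solution with $|T_0|/2+2m$ edges: take the matchings of the true literals, and two connectors for each clause.

Conversely, let $H$ be a solution with at most this many edges, and let $\Pi$ be an $s$–$t$ path in it. Let $\kappa$ and $\kappa'$ be the numbers of connectors of $H$ on and off $\Pi$. Let $n_2$ be the number of nodes with two cycle edges in $H$. A node of $T_0$ with no cycle edge in $H$ has a connector in $H$ that is off $\Pi$. Counting degrees on the cycles gives
$$|H|\ge\frac{|T_0|}2+\kappa+\frac{\kappa'+n_2}2 .$$

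Thus $n_2\le4m$, so the only cycle edges on $\Pi$ are chosen edges. It follows that $\Pi$ uses a chosen edge of each clause, and $\kappa=2m$. Then $\kappa'=n_2=0$, and the cycle edges of $H$ form a perfect matching of $T_0$. This matching defines a satisfying assignment. $\square$

*Proof of the hardness in Theorem 2(2).* Let the type $i$ and the vector $x$ violate (P2). Call a vector $u$ **good** if $u+ne_i$ is odd and allowed for some $n\in\mathbb Z_+$. By (P1), every vector dominating a good vector is good. The vector $x$ is good, but no unit vector below it is. So a minimal good $u\le x$ can be written as $u=u'+u''$, where none of $u'$, $u''$ and $0$ is good.

Fix $n$ such that $u+ne_i$ is odd and allowed. Choose $n',n''\ge n$ so that $u'+n'e_i$ is odd and $u''+n''e_i$ is even. In an instance of Lemma 17, place these two vectors at $s$ and $t$, and place $e_i$ at each node of $T_0$.

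The total vector is odd, and an odd component is allowed if and only if it contains both $s$ and $t$. Hence an edge set is feasible exactly when it connects $s$ to $t$ and each of its components has an even number of nodes of $T_0$. The latter condition says that it contains a $T_0$-join. $\square$

### 5.3 Higher connectivity

*Proof of Theorem 7.* Let $r=f(1)\ge2$, which is the maximum of $f$. Choose $j\ge2$ with $\gamma=f(j)\ge1$, and with $\gamma\ge2$ if this is possible. We reduce from 3-dimensional matching, in the spirit of [9]. Let the classes $U_1,U_2,U_3$ have size $n$, and let there be $m$ triples, covering all elements.

Edges of cost 0 are called **free**. A node **carries** a terminal if the terminal is joined to it by $r$ parallel free edges and has no other edge. Cuts that separate a carried terminal from its carrier are satisfied by free edges, and we disregard them. The graph is built as follows.

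- There is a reservoir node $o$.
- The **singles** are the elements of $U_1\cup U_2$, and $d_w-1$ copies of each $w\in U_3$, where $d_w$ is the number of triples containing $w$. Each single is a terminal and has $r-1$ free edges to $o$.
- Each triple $e$ has a **gadget** $\{u_e,v_e,z_e\}$. The **twins** $u_e$ and $v_e$ are terminals, each with $r-1$ free edges to $z_e$. The node $z_e$ carries $j-2$ terminals and has $\gamma-1$ free edges to $o$.
- For $e=(x,y,w)$ there are edges $u_ex$ and $v_ey$ of cost 2. For each copy $w'$ of $w$ there is a non-terminal $s_{e,w'}$, joined to $u_e$, $v_e$ and $w'$ by edges of cost 1.

Let $n_0$ be the number of terminals so far, and recall that $f(g)=0$. Let $o$ carry $(g-1)n_0$ further terminals. For $a\le n_0$ we have $gn_0-a=(g-1)a+g(n_0-a)$, so $f(gn_0-a)\le f(a)$. It is therefore enough to check the sets $X$ avoiding $o$.

We show that a solution of cost at most $3m+n$ exists if and only if there are $n$ disjoint triples.

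**Necessity.** There are $2m$ twins and $m+n$ singles, and each of them needs a paid edge. The cost of an edge equals the number of its ends of these two kinds. So each twin and each single has exactly one paid edge.

Suppose that a twin is joined to $s_{e,w'}$ but $w'$ is not. The set formed by this twin and $s_{e,w'}$ forces the other twin to be joined to $s_{e,w'}$ too. Then the gadget together with $s_{e,w'}$ has $j$ terminals and only $\gamma-1$ leaving edges, a contradiction.

Hence every twin is attached to a single, directly or through a node $s_{e,w'}$. The singles in $U_1\cup U_2$ take $2n$ twins. So each of the $m-n$ copies takes both twins of a triple. The remaining $n$ triples cover every element exactly once.

**Sufficiency.** Take all free edges. For each of the $n$ disjoint triples take its two edges of cost 2. Assign the other triples to distinct copies $w'$ of their third elements, and take the three edges at $s_{e,w'}$. Now every twin has a paid path to a single, and every single has a paid path to a twin.

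Let $X$ avoid $o$ and contain a terminal. Let $\alpha$ be the number of singles in $X$ plus the number of gadgets split by $X$. Let $\beta$ be the number of gadgets inside $X$. At least $\alpha(r-1)+\beta(\gamma-1)$ free edges leave $X$.

- If $\alpha\ge2$, this number is at least $r$.
- If $\alpha=0$, then $\beta\ge1$ and a paid edge also leaves $X$. This gives at least $\gamma\ge f(\beta j)$ edges.
- If $\alpha=1$ and $\beta=0$, then either a paid edge leaves $X$, or $X$ contains no twin and no single. In the latter case it contains some $z_e$, and $2(r-1)$ free edges leave it. Both cases give at least $r$ edges.
- If $\alpha=1$ and $\beta\ge1$, we have at least $r$ edges unless $\gamma=1$. In that case the choice of $j$ gives $f(|X\cap T|)\le1\le r-1$.

So the solution is feasible. $\square$

## 6 Concluding remarks

The exponent in the running time of the approximation scheme grows quickly with $1/\varepsilon$, because the number of demand nodes increases at each level of the recursion in Lemma 14. We do not know whether it can be made independent of $\varepsilon$, even for the problem of Lemma 17.

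For higher connectivity the classification is not complete. Within Problem 6, the only case we leave unclassified is the capacitated Generalized Terminal Backup Problem. We have not treated higher connectivity with several types of terminals. Finally, the proof of Theorem 7 relies on the bounded number of free edges, so it does not apply when parallel copies are unlimited. A classification in that uncapacitated setting would be a natural continuation of [4].
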